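# Intrinsic volumes of fixed codimension from linearly many projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy–Kubota formula writes the intrinsic volume $T_{n-k}(K)$ of a convex body $K\subset\mathbb R^n$ as an integral of projection volumes over a Grassmann manifold. This article determines how many projections are needed in high dimension when one rule must serve all convex bodies. For fixed codimension $k\ge2$ and fixed relative error $\varepsilon\le1/2$, the answer is $\Theta(n)$. It is attained by drawing independent uniform subspaces and discarding the $n$ largest projection volumes. Cubature rules with nonnegative weights need $\Theta(n^{k/2})$ projections, and with high probability so do rules with arbitrary real weights on independent uniform nodes. The bounds are explicit in $k$. For $5\le k\le n/2$ and $N\ge n(Ck\log^2k)^{k/2}$ nodes, the expected worst-case relative error of the trimmed rule is $k(n/N)^{2/k}$, up to absolute constants and logarithmic factors. For $2\le k\le n/2$ and fixed $\varepsilon\le1/2$, polynomially many projections suffice for a deterministic algorithm if and only if $k\log k=O(\log n)$.

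## 1. Introduction

### 1.1. Motivation

Sorokin, Guo and Lim [1], building on Ehler, Gräf and Oates [2], construct cubature rules on matrix manifolds from independent nodes and Matérn kernel weights. Their rules are optimal up to logarithmic factors in Sobolev spaces of smoothness greater than half the dimension of the manifold. Their main application uses one set of flags and weights to approximate several intrinsic volumes, and they test it on cubes in dimensions three and five.

This application raises a question that the Sobolev theory does not answer, because its constants depend on the manifold and projection functions need not be differentiable. How many nodes are needed in high dimension if they must work for every convex body?

In fixed codimension, a linear number of independent nodes turns out to carry enough information. From codimension three onward, however, no choice of weights on these nodes extracts it.

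### 1.2. Intrinsic volumes and matrix manifolds

Let $\mathcal B^n$ be the unit ball and $B_n$ its volume. Throughout, $2\le k<n$ and $\ell=n-k$. A *convex body* is a compact convex subset of $\mathbb R^n$ of dimension at least $\ell$. Let $\mu$ be the uniform probability measure on $\mathrm{Gr}(\ell,\mathbb R^n)$, and let $K|E$ be the orthogonal projection of $K$ onto $E$. The Cauchy–Kubota formula is

$$T_\ell(K)=c_{n,k}\int \mathrm{Vol}_\ell(K|E)\,d\mu(E),\qquad c_{n,k}=\binom nk\frac{B_n}{B_kB_\ell}.$$

We use standard facts about mixed volumes $V$ and area measures from [3]. For compact convex $L\subset E^\perp$,

$$\binom nk V(K[\ell],\mathcal B^n[k])=B_kT_\ell(K),\qquad \binom nk V(K[\ell],L[k])=\mathrm{Vol}_k(L)\,\mathrm{Vol}_\ell(K|E).\tag{1}$$

By the Alexandrov–Fenchel inequality, the sequence $v_j=V(L[j],L'[m-j],L_1,\dots,L_{n-m})$ is log-concave. In particular, if $v_0>0$,

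$$v_m/v_0\le (v_1/v_0)^m.\tag{2}$$

Taking balls for $L'$ and the $L_i$ gives the inequalities of Alexandrov and Urysohn: $T_m(L)/T_m(\mathcal B^n)$ is at most the $m$-th power of the spherical mean of the support function $h_L$.

For nodes $E_1,\dots,E_N$, let $P_i$ be the orthogonal projection onto $E_i^\perp$, and put

$$Y_i(K)=c_{n,k}\mathrm{Vol}_\ell(K|E_i)/T_\ell(K).$$

If $E_i\sim\mu$ and $|u|=1$, then $|P_iu|^2$ has the $\mathrm{Beta}(k/2,\ell/2)$ distribution, and

$$\mathbb P\big(|P_iu|^2\le tk/n\big)\le(et)^{k/2},\qquad \mathbb E|P_iu|^{2m}\le\Big(\frac{k+2m}{n}\Big)^m\tag{3}$$

for $t>0$ and $m\in\mathbb N$. The first bound follows from [4, Lemma 2.2].

The letters $C,c$ denote positive absolute constants that may change between occurrences. Powers of $k$ with fixed exponent are absorbed into $C^k$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(y,t)$ for a ball in $\mathbb R^k$.

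### 1.3. Worst-case error over convex bodies

The worst-case relative error of an approximation $Q$ to $T_\ell$ is

$$\mathrm{WCE}(Q)=\sup_K\big|Q(K)/T_\ell(K)-1\big|.$$

Estimating intrinsic volumes from finitely many projections goes back to Betke and McMullen [5]. In codimension one, the problem for nonnegative weights is that of approximating the ball by a zonotope. Figiel, Lindenstrauss and Milman [6] showed that linearly many segments suffice, and Gordon [7] gave the bound $Cn/\varepsilon^2$. Rates in fixed dimension are studied in [8, 9].

Substituting such a zonotope for $\mathcal B^n$ in (1) gives a rule in codimension $k$ with $O_{k,\varepsilon}(n^k)$ nodes. I know of no better bound in the literature.

This article studies the *trimmed rule*

$$\widehat T_N(K)=\frac{c_{n,k}}N\min_{|I|=N-n}\ \sum_{i\in I}\mathrm{Vol}_\ell(K|E_i),\qquad E_1,\dots,E_N\overset{\mathrm{IID}}\sim\mu.$$

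Put $k_*=\max(k,4)$. We show that, for $0<\varepsilon\le1/2$, it has $\mathrm{WCE}(\widehat T_N)\le\varepsilon$ with probability at least $1-4e^{-n}$ as soon as

$$N\ge N_0(k,\varepsilon):=\Big\lceil n\Big(\frac{Ck\log^2(k/\varepsilon)}{\varepsilon}\Big)^{k_*/2}\Big\rceil.\tag{4}$$

For $k\le n/2$, every deterministic algorithm with this accuracy needs at least $\max\{n-k+1,(ck/\varepsilon)^{k/2}\}$ projection volumes.

Trimming is a standard device in robust estimation. Its closest earlier use is by Mendelson [10], who reduces the sample size for $L_p$ norms of linear forms from order $n^{p/2}$ to order $n$. That argument rests on the VC dimension of linear forms, whereas our supremum runs over all convex bodies.

### 1.4. Challenges addressed in this article

A formula of Goodey, Hinderer, Hug, Rataj and Weil [11] writes every projection function as a positive mixture of kernels indexed by a Stiefel manifold. That manifold has dimension less than $nk$, which suggests a linear sample size. Two obstacles remain.

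1. The kernels are unbounded near a subspace of codimension $k$ when $k\ge3$. Lemma 2.6 treats this singularity by truncation for the lower estimate and by Gaussian smoothing for the upper estimate.
2. The kernels have heavy tails. For $k\ge3$ their empirical means do not converge uniformly at linear sample size, and a general mixture can be large at every node. Convexity of $K$ must therefore enter. Theorem 2.4, the main step, bounds the heavy part of a projection volume by a quantity of only quadratic growth.

### 1.5. Outline of remaining sections

Section 2 proves the upper bound. Section 2.1 gives the kernel representation, Section 2.2 bounds its heavy part, and Section 2.3 treats independent nodes. Section 3 discusses optimality. Section 3.1 gives the simultaneous version for flags, Section 3.2 proves lower bounds, and Section 3.3 treats weighted cubature. Section 4 concludes.

## 2. Methods

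### 2.1. Projection volumes as integrals over the Stiefel manifold

Let $K$ be an $n$-dimensional polytope, and let $\mathcal N_F$ be the normal cone of a face $F$. Choose an $\ell$-face $F$ and a unit vector $u\in\mathcal N_F$ with density $\mathrm{Vol}_\ell(F)/(kB_kT_\ell(K))$ with respect to $(k-1)$-dimensional spherical measure. Then $u$ is distributed as the normalized area measure $S_\ell(K,\cdot)$. Complete $u$ measurably to an orthonormal basis $U=[u|\cdots]$ of $\operatorname{span}\mathcal N_F$. The law of $U$ is a probability measure $\Theta_K$ on the Stiefel manifold $\mathrm V(k,\mathbb R^n)$.

For $g\in\mathbb R^{n\times k}$ and $M\in\mathbb R^{k\times k}$ of rank $k$, put

$$J(g)=\det(g^\top g)^{1/2},\qquad \phi_K(g)=J(g)\frac{\mathrm{Vol}_\ell(K|\ker g^\top)}{T_\ell(K)},\qquad \kappa(M)=\frac{\det(M)^2}{|Me_1|^k}.$$

Both $\phi_K$ and $\kappa$ are zero on matrices of smaller rank. When $g$ has orthonormal columns, the first item below is [11, Proposition 3.1], and we use the same tiling argument.

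**Lemma 2.1.** *The following hold.*

1. $\phi_K(g)=\int\kappa(g^\top U)\,d\Theta_K(U)$.
2. $\phi_K(g)\le\big(\int|g^\top u|\,d\Theta_K(U)\big)^k$.
3. *$\phi_K$ is convex in each column of $g$.*

*Proof.* (1) Put $E=\ker g^\top$ and let $b=g^\top v_0$. A point $x$ in the relative interior of a face $F$ maximizes $\langle v_0,\cdot\rangle$ on $K\cap(x+E^\perp)$ exactly when $b\in g^\top\mathcal N_F$. For almost every $b$, each such face satisfies $\operatorname{span}\mathcal N_F+E=\mathbb R^n$, so it contains no direction of $E^\perp$. Each fiber then has a unique maximizer, and the projections of these faces tile $K|E$. Hence

$$J(g)\mathrm{Vol}_\ell(K|E)=\sum_{\dim F=\ell}\mathrm{Vol}_\ell(F)\,|\det(g^\top U_F)|\,\mathbf 1[b\in g^\top\mathcal N_F],$$

where $U_F$ is an orthonormal basis of $\operatorname{span}\mathcal N_F$. Average over $b\in\mathcal B^k$, substitute $b=g^\top v$ with $v\in\mathcal N_F$, and use polar coordinates for $v$.

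(2) Apply (2) to $v_j=V(g\mathcal B^k[j],\mathcal B^n[k-j],K[\ell])$. By (1), $v_k/v_0=\phi_K(g)$. The ratio $v_1/v_0$ is the mean of $|g^\top u|$ with respect to $S_\ell(K,\cdot)$.

(3) The function $\phi_K(g)$ is a positive multiple of $V(K[\ell],[0,ge_1],\dots,[0,ge_k])$. ∎

Let $Z$ be a standard Gaussian $k\times k$ matrix. Integrating first over its last $k-1$ columns gives

$$\gamma:=\mathbb E\kappa(Z)=k!\,B_k(2\pi)^{-k/2},\qquad (ck)^{k/2}\le\gamma\le(Ck)^{k/2}.$$

For standard Gaussian $g$, the subspace $\ker g^\top$ is uniform and independent of $g^\top g$. Lemma 2.1(1) therefore gives $\mathbb EJ(g)=\gamma c_{n,k}$. Since $J(g)$ is a product of independent variables $\chi_n,\dots,\chi_{n-k+1}$,

$$(cn/k)^{k/2}\le c_{n,k}\le(Cn/k)^{k/2}.\tag{5}$$

### 2.2. The heavy part of a projection volume

We begin with two lemmas on convex functions in $\mathbb R^k$. If $\varphi$ is convex with Lipschitz gradient, then almost every slope is attained at most once. The substitution $b=\nabla\varphi(y)$, with Jacobian $\det\nabla^2\varphi$, is therefore valid.

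**Lemma 2.2.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be convex with Lipschitz gradient, and let $G$ be a measurable subset of a ball of radius $t$. Suppose the mean of $\Delta\varphi$ over $B(y,2t)$ is at most $\Lambda$ for every $y\in G$. Then*

$$\int_G\det\nabla^2\varphi\le(C\Lambda/k)^kB_kt^k.$$

*Proof.* We may assume that $G$ is closed. For $y\in G$, put $b=\nabla\varphi(y)$ and

$$\varphi_y(w)=\varphi(y+w)-\varphi(y)-\langle b,w\rangle.$$

Then $0\le\varphi_y(w)\le\langle\nabla\varphi_y(w),w\rangle$. By the divergence theorem, the mean of $\varphi_y$ on the sphere of radius $2t$ is at most $\eta=4\Lambda t^2/k$. The same bound holds on smaller spheres, because $\varphi_y$ increases along rays.

Let $w,w'$ be independent and uniform in $t\mathcal B^k$. Then $\mathbb E\varphi_y(w+w')\le\eta$. So at least half of the points $w$ satisfy

$$\varphi_y(w)\le\mathbb E_{w'}\varphi_y(w+w')\le2\eta.$$

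For these $w$, the point $x=y+w$ satisfies

$$\mathbb E\varphi(x+w')-\varphi(x)\le2\eta,\qquad \langle b,v\rangle\le\varphi(x+v)-\varphi(x)+2\eta\quad\text{for all }v.$$

Fix $x$ satisfying the first condition. The vectors $b$ satisfying the second form a convex set whose support function $h$ has $\mathbb Eh(w')\le4\eta$. Since $\mathbb E|w'|\ge t/2$, Urysohn's inequality bounds its volume by $B_k(8\eta/t)^k$. All the points $x$ lie in one ball of radius $2t$. Measuring the set of pairs $(x,b)$ in both orders gives

$$\tfrac12B_kt^k\,\mathrm{Vol}_k(\nabla\varphi(G))\le B_k(2t)^k\,B_k(32\Lambda t/k)^k.\qquad∎$$

The next lemma combines this estimate with a stopping-time covering of Calderón–Zygmund type.

**Lemma 2.3.** *Let $d:\mathbb R^k\to[0,\infty)$ be convex with bounded sublevel sets. Suppose that $\varphi=d^2/2$ has Lipschitz gradient and that $|\nabla d|^2\le\Delta\varphi$ almost everywhere. For $\Lambda>0$, put*

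$$\rho=\frac1{9\sqrt\Lambda},\qquad D(y)=\operatorname{dist}(y,\{d\ge3\}),\qquad \alpha=\frac1\Lambda\int_{\{d\le3\}}(\Delta\varphi-\Lambda)_+.$$

*There is an absolute constant $c_1\in(0,1/3]$ for which the following hold.*

1. $\mathrm{Vol}_k\{d\le2,\ D\le3\rho\}\le C^k\alpha$.
2. *Suppose $\alpha\le B_k(c_1\rho)^k$ and $D\ge\rho$ at some point of $\{d\le1\}$. Then $D>2\rho$ on all of $\{d\le1\}$, and*
$$\int_{\{d\le1,\ \Delta\varphi>2\Lambda\}}\det\Big(\frac\Lambda kI+\nabla^2\varphi\Big)\le(C\Lambda/k)^k\alpha.$$

*Proof.* (1) For a unit vector $\theta$, let $S_\theta=\{y:d(y)\le2,\ d(y+6\rho\theta)\ge3\}$. Consider a line in direction $\theta$ that meets $S_\theta$. It does so inside the interval of length $6\rho$ ending where the line leaves $\{d<3\}$. On a subinterval contained in $\{d\le3\}$, the function $d$ rises by at least $1$. By Cauchy–Schwarz, for almost every such line the integral of $(\Delta\varphi-\Lambda)_+$ over that subinterval is at least

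$$\frac1{6\rho}-6\rho\Lambda\ge6\rho\Lambda.$$

Fubini's theorem gives $\mathrm{Vol}_k(S_\theta)\le\alpha$.

Suppose $d(y)\le2$ and $D(y)\le3\rho$. By convexity, $\{d\ge3\}$ contains a half-space at distance $D(y)$ from $y$. Thus $y\in S_\theta$ for all $\theta$ in a cap of angular radius $\pi/3$. This cap has normalized measure at least $c^k$, and averaging over $\theta$ proves the claim.

(2) Suppose $d(y)\le1$ and $\rho\le D(y)\le2\rho$. Then $d\le2$ and $D\le3\rho$ on $B(y,\rho/2)$, which contradicts item 1 if $c_1$ is small. Since $\{d\le1\}$ is connected, $D>2\rho$ on all of it.

Let $G$ be the set of Lebesgue points $y$ of $\Delta\varphi$ with $d(y)\le1$ and $\Delta\varphi(y)>2\Lambda$. For $y\in G$, let $t(y)$ be the largest $t\in(0,2\rho]$ for which the mean of $\Delta\varphi$ on $B(y,t)$ is at least $2\Lambda$. This ball lies in $\{d\le3\}$, and

$$B_kt(y)^k\le\frac1\Lambda\int_{B(y,t(y))}(\Delta\varphi-\Lambda)_+.$$

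In particular $t(y)\le\rho/3$.

Vitali's covering lemma gives disjoint balls $B(y_j,t_j)$ from this family such that each $B(y,t(y))$ meets one with $t_j\ge t(y)/2$. Disjointness gives $\sum_jB_kt_j^k\le\alpha$. For such $y$ and $j$ we have $|y-y_j|\le3t_j$ and $t(y)<6t_j\le2\rho$. Hence $G$ is covered by the sets

$$G_j=\{y:\ |y-y_j|\le3t_j,\ \text{the mean of }\Delta\varphi\text{ on }B(y,6t_j)\text{ is at most }2\Lambda\}.$$

Apply Lemma 2.2 to $\varphi+\Lambda|y|^2/(2k)$ on $G_j$, with parameters $3\Lambda$ and $3t_j$, and sum over $j$. ∎

We return to the polytope $K$ and write $K_t=K+t\mathcal B^n$. The cells $\operatorname{relint}F+\mathcal N_F$, over all nonempty faces $F$ including $K$, partition $\mathbb R^n$. For $x=x_0+v$ in such a cell, let $H(x)$ be the orthogonal projection onto $\operatorname{span}\mathcal N_F$. The function $\frac12\operatorname{dist}(x,K)^2$ has the Lipschitz gradient $v$, and its Hessian is $H(x)$ almost everywhere. The points of $K_t$ where $H$ has rank $j$ have volume $a_jt^j$, where $a_j=B_jT_{n-j}(K)$.

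For $\Lambda\ge k$ and $0<r\le1$, define the *heavy part* and the *excess* by

$$\phi_K^\sharp(g)=\int\kappa(g^\top U)\,\mathbf 1\big[\|g^\top U\|_F^2>2\Lambda,\ |g^\top u|\ge r\big]\,d\Theta_K(U),$$

$$\beta_K(g)=\frac1{a_k\Lambda}\int_{K_3}\big(\|H(x)g\|_F^2-\Lambda\big)_+\,dx.$$

**Theorem 2.4.** *There is an absolute constant $c_2>0$ such that, if $g$ has rank $k$ and $\beta_K(g)\le c_2^k$, then*

$$\phi_K^\sharp(g)\le C^k\Big(r^{2-k}(\Lambda/k)^k+\Lambda^{k/2}\log(e/r)\Big)\beta_K(g).$$

*Proof.* Write $\beta=\beta_K(g)$, $J=J(g)$ and $E=\ker g^\top$. Use the coordinates $x=z+gy$ with $z\in E$ and $y\in\mathbb R^k$, so that $dx=J\,dz\,dy$. Put $d_z(y)=\operatorname{dist}(z+gy,K)$ and $\varphi_z=d_z^2/2$. Almost everywhere,

$$\nabla\varphi_z=g^\top v,\qquad \nabla^2\varphi_z=g^\top Hg,\qquad |\nabla d_z|^2\le\|Hg\|_F^2=\Delta\varphi_z.$$

Thus Lemma 2.3 applies on almost every fiber. Its quantities $\alpha_z$ satisfy $J\int_E\alpha_z\,dz=a_k\beta$. By Markov's inequality, the set $\mathcal Y=\{z:\alpha_z>B_k(c_1\rho)^k\}$ satisfies

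$$J\,\mathrm{Vol}_\ell(\mathcal Y)\le C^k\Lambda^{k/2}a_k\beta/B_k.\tag{6}$$

First, we show that few fibers are thin. Define

$$L_t=\{x\in K_1:\ x+tg\mathcal B^k\subset K_3\},\qquad p(t)=\mathrm{Vol}_\ell(L_t|E).$$

The fiber of $L_t$ over $z$ is $\{d_z\le1,\ D_z\ge t\}$. Lemma 2.3(1) gives $\mathrm{Vol}_n(K_1\setminus L_{2\rho})\le C^ka_k\beta$. Since $a_k\le\mathrm{Vol}_n(K_1)$, this is at most $\frac12\mathrm{Vol}_n(K_1)$ when $c_2$ is small.

Let $f(z)$ be the volume of the fiber of $K_1$ over $z$. By the Brunn–Minkowski inequality, $f^{1/k}$ is concave on $K_1|E$. Berwald's inequality [12] states that $\big(\binom{\ell+q}{\ell}\mathbb Eh^q\big)^{1/q}$ is nonincreasing in $q>0$ for every nonnegative concave function $h$ on an $\ell$-dimensional convex body, where the mean is uniform. Taking $q=k$ and $q=2k$ gives

$$\mathbb Ef^2\le\binom{2k}k(\mathbb Ef)^2\le4^k(\mathbb Ef)^2.$$

By Cauchy–Schwarz,

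$$\frac12\le\frac{\mathrm{Vol}_n(L_{2\rho})}{\mathrm{Vol}_n(K_1)}\le2^k\Big(\frac{p(2\rho)}{p(0)}\Big)^{1/2}.$$

Since $\frac12L_0+\frac12L_{2\rho}\subset L_\rho$, the Brunn–Minkowski inequality also gives $p(0)p(2\rho)\le p(\rho)^2$. Lemma 2.3(2) gives $p(\rho)-p(2\rho)\le\mathrm{Vol}_\ell(\mathcal Y)$. Therefore

$$p(0)-p(\rho)\le\frac{p(\rho)}{p(2\rho)}\big(p(\rho)-p(2\rho)\big)\le4^{k+1}\mathrm{Vol}_\ell(\mathcal Y).$$

Call $z\in K_1|E$ *good* if it lies in $(L_\rho|E)\setminus\mathcal Y$, and *bad* otherwise. The set of bad points then satisfies (6) with a larger $C$.

Next, we express the heavy part as a volume integral. Put $\xi=|g^\top v|/|v|$. Let $\Omega$ consist of the points $x_0+v$, in cells of $\ell$-faces, that satisfy

$$|v|\le1,\qquad |g^\top v|\le1,\qquad \xi\ge r,\qquad \|Hg\|_F^2>2\Lambda.$$

Since $\xi^{-k}=k\min(\xi,1)^{-k}\int_0^{\min(1,1/\xi)}t^{k-1}dt$, polar coordinates in each normal cone give

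$$a_k\phi_K^\sharp(g)=\int_\Omega\frac{\det(g^\top Hg)}{\min(\xi,1)^k}\,dx.\tag{7}$$

Finally, we bound (7) on each fiber. On $\Omega$, the smallest eigenvalue of $g^\top Hg=(g^\top U)(g^\top U)^\top$ is at most $\xi^2$. As $\Lambda/k\ge1$ and $k\ge2$, the integrand is at most

$$r^{2-k}\det\Big(\frac\Lambda kI+\nabla^2\varphi_z\Big).$$

By Lemma 2.3(2), the good fibers contribute at most $r^{2-k}(C\Lambda/k)^ka_k\beta$.

On a bad fiber, substitute $b=\nabla\varphi_z=g^\top v$. On $\Omega$ we have $|b|\le1$ and $\min(\xi,1)\ge\max(r,|b|)$. So the integral in $y$ is at most

$$\int_{|b|\le1}\max(r,|b|)^{-k}\,db=B_k\big(1+k\log(1/r)\big).$$

The bad fibers therefore contribute at most $C^k\Lambda^{k/2}\log(e/r)\,a_k\beta$. ∎

### 2.3. Worst-case error of the trimmed rule

Suppose $N\ge e^kn$, and define

$$\lambda=\frac1k\log\frac Nn,\qquad s=A\lambda\Big(\frac nN\Big)^{1/k_*},\qquad \varepsilon_N=4ks^2=4A^2k\lambda^2\Big(\frac nN\Big)^{2/k_*}.$$

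Here $A$ is a large absolute constant, chosen after all the constants $C,c$ in the proofs. In this subsection we assume $\varepsilon_N\le1$. Note that $\lambda\ge1$ and $Ae^{-\lambda}\le s\le1$. We use Theorem 2.4 with

$$r=s\sqrt k\le1,\qquad j_0=\lceil24k\lambda\rceil,\qquad \Lambda=64kj_0\le Ck^2\lambda.$$

Realize the nodes as $E_i=\ker g_i^\top$ and put $\tilde g_i=g_i+sg_i'$, where all $g_i,g_i'$ are independent standard Gaussian $n\times k$ matrices. Let $\mathbb E'$ denote conditional expectation given $E_1,\dots,E_N$. Since $\mathbb EJ(g_i)=\gamma c_{n,k}$, Lemma 2.1(3) and Jensen's inequality give

$$\gamma Y_i(K)=\mathbb E'\phi_K(g_i)\le\mathbb E'\phi_K(\tilde g_i).\tag{8}$$

The next lemma bounds quantities of quadratic growth. Its second item treats the Steiner coefficients as a concentrated distribution, a viewpoint taken in [13].

**Lemma 2.5.** *Let $X=\sup_{|u|=1}\sum_i\big(n|P_iu|^2-64k\lambda\big)_+$.*

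1. *We have $\mathbb EX\le96n$, and $X\le128n\lambda$ with probability at least $1-e^{-n\lambda}$.*
2. *With probability at least $1-e^{-n\lambda}$, every $n$-dimensional polytope has a dilate $K$ with $\sum_i\mathbb E'\beta_K(\tilde g_i)\le C^kn$.*

*Proof.* For an integer $j\ge1$ and $t\ge32k(j+\lambda)$, put

$$X_{j,t}=\sup_{U\in\mathbb R^{n\times j},\ \|U\|\le1}\ \sum_i\mathbb E'\big(\|\tilde g_i^\top U\|_F^2-t\big)_+.$$

The sum is convex in $U$. The unit ball of the operator norm lies in the convex hull of at most $5^{nj}$ matrices of norm at most $2$, namely twice a $\frac12$-net. For each of them, $\|\tilde g_i^\top U\|_F^2$ is stochastically dominated by $8\chi^2_{kj}$. Hence

$$\mathbb E\exp\Big(\tfrac1{32}\big(\|\tilde g_i^\top U\|_F^2-t\big)_+\Big)\le1+2^{kj/2}e^{-t/32}\le1+\frac nN.$$

Independence and Jensen's inequality give

$$\mathbb Ee^{X_{j,t}/32}\le5^{nj}e^n\le e^{3nj}.\tag{9}$$

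(1) By symmetry $\mathbb E'g_ig_i^\top=nP_i$, so Jensen's inequality gives $X\le X_{1,64k\lambda}$. Both claims follow from (9).

(2) By (9), $X_{j_0,\Lambda}\le128nj_0\le n\Lambda$ with probability at least $1-e^{-n\lambda}$. Let $H$ be an orthogonal projection of rank $j$, and split it into $\lceil j/j_0\rceil$ projections of rank at most $j_0$. On this event,

$$\frac1\Lambda\sum_i\mathbb E'\big(\|H\tilde g_i\|_F^2-\Lambda\big)_+\le n+2jN\,\mathbf 1[j>j_0].$$

The sequence $j!\,a_j=\frac{n!}{(n-j)!}V(K[n-j],\mathcal B^n[j])$ is positive and log-concave. Dilating $K$ multiplies it by a geometric sequence. We may therefore arrange that $j!\,a_j/k^j$ is largest at $j=k$, and then $a_j\le a_kk^j/j!$ for all $j$. Using $j\,\mathbf 1[j>j_0]\le e^{2j-j_0}$, we obtain

$$\sum_i\mathbb E'\beta_K(\tilde g_i)\le\sum_j\frac{(3k)^j}{j!}\big(n+2Ne^{2j-j_0}\big)\le ne^{3k}+2Ne^{3e^2k-j_0}\le C^kn.\qquad∎$$

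For the remaining part of the kernel, put $\zeta(M)=\min\{1,(3-\|M\|_F^2/\Lambda)_+\}$ and define

$$f_-(M)=\frac{\zeta(M)\det(M)^2}{\gamma\max(|Me_1|,r)^k},\qquad f_+(M)=\frac1\gamma\,\mathbb E\,(\zeta\kappa)(M+sZ).$$

**Lemma 2.6.** *With probability at least $1-2e^{-n\lambda}$, all $U\in\mathrm V(k,\mathbb R^n)$ and all index sets $I$ with $|I|\ge N-n$ satisfy*

$$\frac1N\sum_{i\in I}\mathbb E'f_-(g_i^\top U)\ge1-2ks^2,\qquad \frac1N\sum_{i\in I}\mathbb E'f_+(g_i^\top U)\le1+2ks^2.$$

*Proof.* First, we compute the means. Since $\kappa$ is homogeneous of degree $k$,

$$\mathbb Ef_+(Z)\le(1+s^2)^{k/2}\le1+ks^2.$$

Write $M=[y|W]$, where $y$ is the first column. The function $\kappa$ is homogeneous of degree $2-k$ in $y$. Under the probability measure with density $\kappa/\gamma$ relative to the law of $Z$, we therefore have $|y|^2\sim\chi^2_2$ and $\|M\|_F^2\sim\chi^2_{k^2+k}$. Thus

$$\mathbb Ef_-(Z)\ge1-r^2/2-2^{(k^2+k)/2}e^{-\Lambda/2}\ge1-ks^2.$$

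Next, we bound $f_\pm$. Put $\omega(W)=(\|W\|_F^2/k^2)^{k-1}$. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$\kappa(M)/\gamma\le C^k\omega(W)\big(|y|/\sqrt k\big)^{2-k}.$$

We have $\omega\le(C\lambda)^{k-1}$ on the support of $\zeta$. Also $\mathbb E\omega(W)^2\le C^k$ when $W$ has independent centered Gaussian entries of variance at most $2$. For a standard Gaussian $z\in\mathbb R^k$, Newton's shell theorem gives

$$\mathbb E|y+sz|^{2-k}=\mathbb E\max(|y|,s|z|)^{2-k}\le C^k\max(|y|,r)^{2-k}.$$

It follows that

$$f_\pm(M)\le C^k\omega_\pm(W)\max\big(|y|/\sqrt k,\,s\big)^{2-k},$$

where $\omega_\pm\le(C\lambda)^{k-1}$ and $\omega_\pm$ has Gaussian second moment at most $C^k$. The density of $|z|/\sqrt k$ at $t$ is at most $C^kt^{k-1}$, and $\log(1/s)\le\lambda$. Hence

$$\sup f_\pm\le m:=(C\lambda)^{k-1}s^{2-k},\qquad \mathbb Ef_\pm(Z)^2\le\sigma^2:=C^k\lambda s^{4-k_*}.$$

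Both functions have Lipschitz constant at most $e^{Ck^2\lambda}$. For $f_-$ this follows from the product rule on $\{\|M\|_F^2\le3\Lambda\}$. The function $f_+$ is the convolution of $\zeta\kappa/\gamma$, whose integral is at most $(2\pi)^{k^2/2}e^{3\Lambda/2}$, with a Gaussian density of Lipschitz constant at most $s^{-k^2-1}$.

Finally, we bound the deviation

$$R_\pm=\sup_U\Big|\frac1N\sum_{i=1}^Nf_\pm(g_i^\top U)-\mathbb Ef_\pm(Z)\Big|.$$

We have $\frac1N\sum_i\|g_i^\top(U-U')\|_F\le N^{-1/2}\|[g_1|\cdots|g_N]\|\,\|U-U'\|_F$. The random factor on the right has $L^{n\lambda}$ norm at most $C\sqrt k$. So there is a net of $\mathrm V(k,\mathbb R^n)$ with at most $e^q$ points, where $q=Cnk^3\lambda$, such that restricting the supremum to it changes $R_\pm$ by at most $s^2/6$ in $L^{n\lambda}$. Bernstein's inequality in $L^q$, applied at the points of the net, gives

$$\|R_\pm\|_{L^{n\lambda}}\le C\big(\sqrt{q\sigma^2/N}+qm/N\big)+s^2/6.$$

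Since $n/N=(s/(A\lambda))^{k_*}$, we have $q\sigma^2/N\le(C/A)^ks^4$ and $qm/N\le(C/A)^ks^2$. For large $A$, the last display is at most $s^2/e$.

By Jensen's and Markov's inequalities, each of the two events $\mathbb E'R_\pm>s^2$ has probability at most $e^{-n\lambda}$. Omitting $n$ indices lowers an average by at most $nm/N\le s^2$. Both claims follow, since $k\ge2$. ∎

We can now prove the main result.

**Theorem 2.7.** *Let $2\le k<n$ and $N\ge e^kn$, and suppose $\varepsilon_N\le1$. With probability at least $1-4e^{-n\lambda}$, every convex body $K\subset\mathbb R^n$ satisfies*

$$(1-\varepsilon_N)\,T_{n-k}(K)\le\widehat T_N(K)\le(1+\varepsilon_N)\,T_{n-k}(K).$$

*Moreover, $\mathbb E\,\mathrm{WCE}(\widehat T_N)\le2\varepsilon_N$.*

*Proof.* Work on the events of Lemmas 2.5 and 2.6. By continuity and homogeneity, we may take $K$ to be an $n$-dimensional polytope, dilated as in Lemma 2.5(2). Since $\kappa/\gamma\ge f_-$, the lower bound follows from (8), Lemma 2.1(1) and Lemma 2.6.

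For the upper bound, we first select the indices to keep. Put

$$\nu_i^2=n\int|P_iu|^2\,d\Theta_K(U),\qquad I=\{i:\nu_i^2\le128k\lambda\}.$$

Jensen's inequality gives $\sum_i(\nu_i^2-64k\lambda)_+\le X$, and hence

$$\sum_{i\notin I}\nu_i^2\le2X\le256n\lambda.\tag{10}$$

So at most $2n/k\le n$ indices lie outside $I$. It suffices to prove

$$\frac1N\sum_{i\in I}Y_i(K)\le1+3ks^2.\tag{11}$$

Next, we reduce to the heavy part. Fix $U$ and $g_i$, and write $\tilde g_i^\top U=[y|W]$. Then $y$ is Gaussian with some mean $y_0$ and covariance $s^2I$, and it is independent of $W$. Weight the law of $[y|W]$ by $\kappa\,\mathbf 1[\|\cdot\|_F^2>2\Lambda]$. Write $y=t\theta$ with $|\theta|=1$, and recall that $\kappa$ is even in $y$. Given $W$ and $\pm\theta$, the density of $t$ is proportional to

$$te^{-t^2/2s^2}\cosh\big(t\langle\theta,y_0\rangle/s^2\big)\,\mathbf 1\big[t^2+\|W\|_F^2>2\Lambda\big].$$

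This is a Rayleigh density multiplied by a nondecreasing function. So $\{t\ge r\}$ carries at least the fraction $e^{-r^2/2s^2}=e^{-k/2}$ of the mass. Together with (8) and Lemma 2.1(1), this gives

$$Y_i(K)\le\int\mathbb E'f_+(g_i^\top U)\,d\Theta_K(U)+\frac{e^{k/2}}\gamma\,\mathbb E'\phi_K^\sharp(\tilde g_i).\tag{12}$$

We now bound the last term for $i\in I$. We have

$$|\tilde g_i^\top u|\le\|g_i\|\,|P_iu|+|g_i'^\top u|.$$

Here $\|g_i\|$ is independent of $E_i$ and has $L^{2k}$ norm at most $C\sqrt n$. By Minkowski's inequality and Lemma 2.1(2),

$$\gamma^{-1}\big(\mathbb E'\phi_K(\tilde g_i)^2\big)^{1/2}\le\gamma^{-1}C^k\big(\nu_i+\sqrt k\big)^k\le(C\lambda)^{k/2}.$$

When $\beta_K\le c_2^k$, Theorem 2.4 and our choice of $r$ and $\Lambda$ give $\phi_K^\sharp/\gamma\le(C\lambda)^ks^{2-k}\beta_K$. When $\beta_K>c_2^k$, use $\phi_K^\sharp\le\phi_K$, Cauchy–Schwarz and Markov's inequality. With $\beta_i=\mathbb E'\beta_K(\tilde g_i)$, we obtain

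$$\frac{e^{k/2}}\gamma\,\mathbb E'\phi_K^\sharp(\tilde g_i)\le(C\lambda)^ks^{2-k}\beta_i+(C\lambda)^{k/2}\beta_i^{1/2}.$$

Sum over $i\in I$ and divide by $N$. By Lemma 2.5(2), the result is at most

$$(C\lambda)^ks^{2-k}\frac nN+(C\lambda)^{k/2}\Big(\frac nN\Big)^{1/2}\le s^2,$$

because $n/N=(s/(A\lambda))^{k_*}$, $k_*\ge4$ and $A$ is large. Now (12) and Lemma 2.6 give (11).

For the expectation, Lemma 2.1(2) gives $\mathrm{Vol}_\ell(K|E)\le T_\ell(K)$, and $B_n\le B_kB_\ell$ gives $c_{n,k}\le2^n$. So the error never exceeds $2^n$. Since $n\ge3$, the exceptional event contributes at most $4(2e^{-\lambda})^n\le32e^{-2\lambda}\le\varepsilon_N$. ∎

## 3. Optimality and applications

### 3.1. Implementation on the flag manifold

As in [1], one sample of flags serves several intrinsic volumes. Draw $N$ Gaussian $n\times p$ matrices and compute their QR decompositions, at cost $O(Nnp^2)$. In codimension $k\le p$, take $E_i$ to be the orthogonal complement of the first $k$ columns of the $i$-th matrix. No Gram matrix is needed.

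**Corollary 3.1.** *Let $2\le p<n$, $0<\varepsilon\le1/2$ and $N\ge N_0(p,\varepsilon)$, with $N_0$ as in (4). With probability at least $1-4(p-1)e^{-n}$, the trimmed rules approximate all of $T_{n-2}(K),\dots,T_{n-p}(K)$, for all convex bodies $K$, with relative error at most $\varepsilon$.*

*Proof.* Take the constant $C$ in (4) large in terms of $A$. At $N=N_0(k,\varepsilon)$ we have $2\le\lambda\le C'\log C\cdot\log(k/\varepsilon)$ with $C'$ absolute, and so $\varepsilon_N\le\varepsilon$. The quantity $\varepsilon_N$ decreases in $N$ once $\lambda\ge2$, and $N_0(k,\varepsilon)$ increases in $k$. Apply Theorem 2.7 for each $k$ and take a union bound. ∎

### 3.2. Optimal worst-case error convergence

We first show that the rate of Theorem 2.7 is the true rate of the trimmed rule, jointly in $n$, $k$ and $N$, up to powers of $\lambda$.

**Theorem 3.2.** *Under the assumptions of Theorem 2.7, suppose also that $5\le k\le n/2$. Then*

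$$c\,k\lambda^{-2}\Big(\frac nN\Big)^{2/k}\le\mathbb E\,\mathrm{WCE}(\widehat T_N)\le C\,k\lambda^2\Big(\frac nN\Big)^{2/k}.$$

*Proof.* Only the lower bound remains. We perturb the support function of the ball near every node.

First, we bound the overlap of the perturbations. Put $\delta^2=ke^{-2\lambda-3}/(4n)$. By (3), $\mathbb P(|P_iu|\le2\delta)\le e^{-k}n/N$. So the count $m(u)=\#\{i:|P_iu|\le2\delta\}$ satisfies $\mathbb Ee^{km(u)}\le e^n$.

Take a net of the sphere with mesh $\delta\sqrt{n/(128k\lambda)}$ and at most $e^{Cn\lambda}$ points. With probability at least $1-2e^{-n\lambda}$, we have $m\le Cn\lambda/k$ on the net and $X\le128n\lambda$. If $u'$ is the net point nearest to $u$, the bound on $X$ shows that $|P_i(u-u')|>\delta$ for at most $2n/k$ indices. So at most $Cn\lambda/k$ indices have $|P_iu|\le\delta$. Using the bound on $X$ again gives

$$\sum_{i:\,|P_iu|\le\delta}|P_iw|^2\le\Gamma:=C\lambda^2\quad\text{for all unit vectors }u,w.\tag{13}$$

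Let $\mathcal A$ be the event (13). Then $\mathbb P(\mathcal A^c)\le2e^{-n\lambda}\le2n/N$.

Next, we construct the body. On $\mathcal A$, define on the unit sphere

$$b_i(u)=\big(1-|P_iu|^2/\delta^2\big)_+^2,\qquad \tau=\frac{\delta^2}{4\Gamma},\qquad h=1+\tau\sum_ib_i.$$

Along a great circle with unit tangent $w$, we have $b_i''\ge-4\delta^{-2}|P_iw|^2\,\mathbf 1[|P_iu|\le\delta]$. By (13), $h+h''\ge0$ on every great circle, so $h$ is the support function of a convex body $K$. Summing (13) over an orthonormal basis of vectors $w$ shows that at most $n\Gamma/k$ of the $b_i(u)$ are nonzero. Thus $1\le h\le2$.

Let $K^{(i)}$ be the body built in the same way without node $i$ if the other nodes satisfy (13), and the unit ball otherwise. It is independent of $E_i$. On $\mathcal A$ we have $h_K=h_{K^{(i)}}+\tau b_i$, and $b_i=1$ on $E_i$. Hence

$$\mathrm{Vol}_\ell(K|E_i)\ge(1+\tau/2)^\ell\,\mathrm{Vol}_\ell(K^{(i)}|E_i).$$

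Let $\pi_i\in[0,1]$ be the mean of $b_i$ with respect to the area measure $S_{\ell-1}(K^{(i)},\cdot)$. Independence gives $\mathbb E\pi_i\le n/N$. Applying (2) to $V(K[j],K^{(i)}[\ell-j],\mathcal B^n[k])$ gives

$$T_\ell(K)\le(1+\tau\pi_i)^\ell\,T_\ell(K^{(i)}).$$

Since $\ell\tau\le ke^{-2\lambda}\le1$, on $\mathcal A$ we obtain

$$Y_i(K)\ge(1+\ell\tau/2)(1-\pi_i)\,Y_i(K^{(i)}).$$

Finally, we average. Independence gives $\mathbb EY_i(K^{(i)})=1$. Lemma 2.1(2), (3) and (5) give $\mathbb EY_i(K^{(i)})^2\le C^k$, after approximation by polytopes. Put $\eta_i=1-\pi_i$ if $\mathcal A$ occurs and the trimmed rule keeps index $i$ for $K$, and put $\eta_i=0$ otherwise. Then $\mathbb E\frac1N\sum_i(1-\eta_i)^2\le4n/N$. Cauchy–Schwarz gives

$$1+\mathbb E\,\mathrm{WCE}(\widehat T_N)\ge(1+\ell\tau/2)\,\mathbb E\frac1N\sum_i\eta_iY_i(K^{(i)})\ge(1+\ell\tau/2)\big(1-C^ke^{-k\lambda/2}\big).$$

Here $\ell\tau\ge ck\lambda^{-2}e^{-2\lambda}$, since $\ell\ge n/2$. For $k\ge5$ we have $C^ke^{-k\lambda/2}\le e^{-2\lambda}(Ce^{-\lambda/10})^k$. Because $e^\lambda\ge A$, this is at most $\ell\tau/8$ for large $A$. As $e^{-2\lambda}=(n/N)^{2/k}$, the theorem follows. ∎

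Now let $N_{\min}(n,k,\varepsilon)$ be the least number of values $\mathrm{Vol}_\ell(K|E)$ with which a deterministic algorithm attains worst-case error $\varepsilon$. The algorithm may be nonlinear and may choose its subspaces adaptively. The second lower bound below adapts the convex hull argument of Elekes [14] and Bárány–Füredi [15].

**Corollary 3.3.** *For $2\le k<n$ and $0<\varepsilon\le1/2$,*

$$\max\Big\{\ell+1,\ \Big(\frac{k\ell}{131\,n\varepsilon}\Big)^{k/2}\Big\}\le N_{\min}(n,k,\varepsilon)\le N_0(k,\varepsilon).$$

*In particular, $N_{\min}=\Theta(n)$ for fixed $k$ and $\varepsilon$. For fixed $\varepsilon$ and $2\le k=k(n)\le n/2$, the quantity $N_{\min}$ is polynomially bounded in $n$ if and only if $k\log k=O(\log n)$.*

*Proof.* For the upper bound, fix a successful sample in Theorem 2.7 with $N=N_0(k,\varepsilon)$.

Suppose $N\le\ell$, and answer zero to every query. Some $\ell$-dimensional subspace contains a nonzero vector from each $E_i^\perp$. All convex bodies in that subspace give these answers, and their intrinsic volumes take every positive value. So the error is at least $1$.

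For the other lower bound, let $E_1,\dots,E_N$ be the queries made on the input $\mathcal B^n$. The body $K=\operatorname{conv}\bigcup_i(\mathcal B^n\cap E_i)$ gives the same answers, and

$$h_K(u)\le1-\tfrac12\min_i|P_iu|^2.$$

Put $t=(2N)^{-2/k}/e$. By (3), $\min_i|P_iu|^2\ge tk/n$ on at least half of the sphere. Alexandrov's inequality gives

$$e^{-3\varepsilon}\le\frac{1-\varepsilon}{1+\varepsilon}\le\frac{T_\ell(K)}{T_\ell(\mathcal B^n)}\le\exp\Big(-\frac{tk\ell}{4n}\Big).$$

Rearranging and using $48e<131$ proves the bound. ∎

### 3.3. Application to weighted cubature rules

We finally compare the trimmed rule with the linear rules

$$Q_w(K)=c_{n,k}\sum_{i=1}^Nw_i\mathrm{Vol}_\ell(K|E_i).$$

By (5), $c_{n,k}$ has order $n^{k/2}$ for fixed $k$. The next theorem identifies this as the sample size of two classes of linear rules. Its second item covers the Matérn weights of [1].

**Theorem 3.4.** *Let $2\le k<n$.*

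1. *For arbitrary nodes and nonnegative weights, $\mathrm{WCE}(Q_w)\le1/2$ implies $N\ge c_{n,k}/3$.*
2. *For $N\le c_{n,k}/7$ independent uniform nodes, with probability at least $1-C^k/c_{n,k}$, every $w\in\mathbb R^N$ has $\mathrm{WCE}(Q_w)>1/2$.*
3. *Under the assumptions of Theorem 2.7, independent uniform nodes with weights $w_i=1/N$ satisfy $\mathbb E\,\mathrm{WCE}(Q_w)\le2\varepsilon_N+192\,c_{n,k}/N$.*

*Proof.* Let $G_{ij}\in[0,1]$ be the factor by which projection from $E_j$ to $E_i$ scales volume. The matrix $G$ is symmetric and $G_{jj}=1$. Suppose $\mathrm{WCE}(Q_w)\le1/2$. Testing on the ball, and on a unit cube in each $E_j$, gives

$$\sum_iw_i\ge\frac12,\qquad \|Gw\|_\infty\le\frac3{2c_{n,k}}.\tag{14}$$

(1) For nonnegative weights, $w_j\le(Gw)_j$. The claim follows from (14).

(2) Given $E_j$, the entries $G_{ij}$ with $i\ne j$ are independent and have mean $1/c_{n,k}$. The number $G_{ij}$ is also the volume factor of $P_i$ on $E_j^\perp$. Hadamard's and Hölder's inequalities, (3) and (5) therefore give

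$$\mathbb EG_{ij}^4\le\mathbb E|P_iu|^{4k}\le C^kc_{n,k}^{-4}.$$

Each sum $\sum_{i\ne j}G_{ij}$ thus has mean at most $1/7$ and fourth central moment at most $C^kN^2c_{n,k}^{-4}$. With probability at least $1-C^k/c_{n,k}$, all these sums are at most $1/2$. In that case (14) gives $\|w\|_\infty\le3/c_{n,k}$, so $\sum_iw_i\le3/7$. This contradicts (14).

(3) Use the event and the set $I$ from the proof of Theorem 2.7. The lower estimate holds because $Q_w\ge\widehat T_N$. By Lemma 2.1(2),

$$Y_i(K)\le c_{n,k}(\nu_i^2/n)^{k/2}\le c_{n,k}\nu_i^2/n.$$

So (10) and (11) give $\mathrm{WCE}(Q_w)\le\varepsilon_N+2c_{n,k}X/(nN)$ on that event. Take expectations using Lemma 2.5(1). As before, the exceptional event contributes at most $\varepsilon_N$. ∎

## 4. Conclusion

For fixed codimension $k\ge2$ and fixed relative error at most $1/2$, a linear number of projections is necessary and sufficient to approximate $T_{n-k}$ on all convex bodies. This extends the classical result for surface area to every fixed codimension. Nonnegative cubature needs $\Theta(n^{k/2})$ nodes, which improves the bound $O(n^k)$ from zonotopes and shows that such rules are suboptimal for $k\ge3$. These results count projection volumes and do not address the cost of computing them.

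Three questions remain open here. Theorem 3.2 leaves a logarithmic gap. Corollary 3.3 shows that the factors $n$ and $(ck/\varepsilon)^{k/2}$ are each necessary for $k\le n/2$, but it does not show that every algorithm needs their product. Theorem 3.4 does not cover signed weights on specially designed nodes.
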